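\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{{\sf T}}
\newcommand{\X}{\bm{X}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\hby}{\widehat{\bm{y}}}
\newcommand{\hbt}{\widehat{\bm{\theta}}}
\newcommand{\obt}{\bar{\bm{\theta}}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Retraining without Memory: When Is the Onsager Correction Needed?}}
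\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Javanmard, Das, Epasto and Mirrokni found the optimal way to retrain a classifier on its own predictions and on noisy labels. Their procedure is an approximate message passing (AMP) iteration, which carries two memory terms between rounds. Ordinary retraining has no such terms. We ask what error it can converge to, with $n$ samples in dimension $d$ and $d/n\to\alpha$. The answer differs between their two data models. In the Gaussian mixture model nothing is lost: a schedule of explicit memoryless aggregators converges geometrically to a classifier with the optimal error. The final aggregator is unique up to scaling and differs from the one used by AMP. In the generalized linear model, every stable fixed point of every aggregator makes an angle of at least $(1-O(\sqrt\alpha))\sqrt\alpha/2$ with the truth. For the sign link the constant $1/2$ is sharp at every noise level, while AMP reaches angle $O(\alpha)$. The positive result extends to linear probing with the squared or cross-entropy loss.
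\end{abstract}

\section{Introduction}

A classifier trained on noisy labels can often be improved by \textbf{retraining}. One merges each prediction with the given label through an \emph{aggregator} function and fits the model again to the result. Javanmard, Das, Epasto and Mirrokni \cite{JDEM} derived the optimal aggregator for a Gaussian mixture model (GMM) and for a generalized linear model (GLM). To obtain a scalar state evolution, they added two memory (Onsager) terms to the procedure. One subtracts a multiple of the previous model from the new model. The other subtracts a multiple of the previous targets from the new predictions.

These terms are absent from the retraining schemes of \cite{Das} and from the practical method of \cite{JDEM} itself. Without them, each prediction contains an echo of the sample's previous target, so errors can reinforce themselves. It is not clear whether the terms only simplify the analysis or are responsible for the gains. We therefore ask:
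\begin{center}
``\textit{How accurate is the best model that retraining can converge to without memory?}''
\end{center}

We keep the setting of \cite{JDEM}. Labels are flipped independently with probability $p<\frac12$, the ratio $d/n$ tends to $\alpha$, and the learner averages the features weighted by their targets. \emph{Plain retraining} computes each target from the current prediction and the given label alone. Our \textbf{main contributions} are as follows.

\medskip\noindent\textbf{(a)} In the GMM, \textit{memory is unnecessary}. For all parameter values, a schedule of aggregators of dimension-free length makes plain retraining converge to a stable fixed point with the limiting error of AMP (Theorem~\ref{thm:gmm}). This error is optimal, and up to scaling only one aggregator attains it at a fixed point (Theorem~\ref{thm:unique}). It solves the scalar equation \eqref{eq:gstar}.

\medskip\noindent\textbf{(b)} In the GLM, \textit{memory changes the rate}. We prove a lower bound for all stable fixed points of all measurable aggregators (Theorem~\ref{thm:floor}) and match it for the sign link (Theorem~\ref{thm:attain}). As $\alpha\to0$, the best test error at a stable fixed point is $(1+o(1))\sqrt\alpha/(2\pi)$ for every $p$. The error of AMP is $O(\alpha)$.

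\medskip\noindent\textbf{(c)} In the GMM, ridge regression and regularized logistic regression can be retrained to the same optimal error by changing only their targets (Section~\ref{sec:probe}).

\section{Related Work}

\noindent(\textit{i}) \textbf{Retraining and self-distillation.} The closest work is \cite{JDEM}, whose optimality results require the memory terms. Without these terms, \cite{Das} shows that retraining on hard labels can increase accuracy. The paper \cite{TTS} studies multi-stage self-distillation in a noisy GMM by the replica method, and finds that too many stages can destroy the classifier. Exact asymptotics for two stages of empirical risk minimization are given in \cite{CL}. None of the last three works optimizes the limit of retraining over all aggregators.

\medskip\noindent(\textit{ii}) \textbf{AMP fixed points and TAP equations.} A fixed point of Bayes-optimal AMP is a stationary point of a suitably designed loss \cite{AG,AKLZ}. Our aggregator \eqref{eq:gstar} comes from this known change of variables, and is a form of the Thouless--Anderson--Palmer (TAP) equation. Stationarity does not tell us whether plain retraining reaches the point or stays near it. Local convexity of TAP free energies was proved for $\mathbb Z_2$-synchronization in \cite{CFM,Cel}, where AMP is used to enter the convex region at general signal strength. We enter it by continuation instead. We borrow the conditional Sudakov--Fernique argument of \cite{Cel} and the contraction behind Bolthausen's construction \cite{Bol}. Our sequential exposure of the data matrix is related to \cite{Bol,Lu}, and our use of one basis for many iterations to \cite{JP}.

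\medskip\noindent(\textit{iii}) \textbf{Bayes risk and stability.} The Bayes risk of the GMM is computed in \cite{LM} for missing labels and in \cite{LC} for uncertain labels. We claim no novelty for that formula. For noiseless halfspaces, the rates $\sqrt\alpha$ of the averaging learner and $\alpha$ of the Bayes rule are classical \cite{Val,OH}. Our lower bound is a first-moment argument of Kac--Rice type, as used in \cite{BFK} to count stable equilibria of random dynamical systems. A different relation between stability and accuracy, concerning iteration counts in singular models, is studied in \cite{Ho}.

\subsection*{Notation:}
Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\bm v\|_n=\|\bm v\|/\sqrt n$ for $\bm v\in\R^n$. We set $N(\bm v)=\bm v/\|\bm v\|$ and $N(\bm0)=\bm0$, and $\bm P_{\bm v}^\perp$ is the projection orthogonal to $\bm v$. Scalar functions act entrywise, and primes denote derivatives in the first argument. The standard normal CDF is $\Phi$. ``Whp'' means with probability tending to one as $n,d\to\infty$.

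\section{Gaussian Mixture Model (GMM)}

\noindent\textbf{Data model.} The rows of $\X\in\R^{n\times d}$ are independent vectors $\bm x_i=y_i\bmu+\bm z_i$. Here $\PP(y_i=\pm1)=\pi_\pm$, and $\bm z_i\sim{\sf N}(\bm0,\bm I)$ is independent of $y_i$. We observe $\X$ and $\hby$, which is $\bm y$ with each entry flipped independently with probability $p$. The classifier $\sign(\bm x^\T\bt)$ has test error $P_e(\bt)=\Phi(-\bmu^\T N(\bt))$.

\begin{assumption}\label{ass:gmm}
We have $d/n\to\alpha\in(0,\infty)$. The parameters $\gamma=\|\bmu\|>0$, $p\in(0,\frac12)$ and $\pi_\pm>0$ are fixed and known.
\end{assumption}

\noindent\textbf{The AMP benchmark.} Let $(Y,\hY)$ have the law of $(y_i,\hy_i)$. For $r\ge0$, let $\Omega=\sqrt r\,Y+G$ with an independent $G\sim{\sf N}(0,1)$. Then $\E[Y\mid\Omega,\hY]=f_r(\Omega,\hY)$, where
\[
f_r(\omega,\hy)=\tanh\big(\sqrt r\,\omega+H(\hy)\big),\qquad H(\hy)=\frac12\log\frac{\pi_+}{\pi_-}+\frac{\hy}{2}\log\frac{1-p}{p}.
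\]
Define
\[
q(r)=\E f_r(\Omega,\hY)^2,\qquad \ell(r)=\frac{\alpha r}{\gamma^2(\gamma^2-r)}\quad(0\le r<\gamma^2).
\]
In the variable $r_t=\gamma^2\eta_t^2/(1+\eta_t^2)$, the state evolution of \cite[Theorem 3.2]{JDEM} reads $\ell(r_{t+1})=q(r_t)$. The optimal AMP aggregator is $f_{r_t}$, and the error in round $t$ is $\Phi(-\sqrt{r_t})$. The next lemma is proved in Appendix~\ref{app:scalar}.

\begin{lemma}\label{lem:se}
The equation $q(r)=\ell(r)$ has a unique solution $r_*\in(0,\gamma^2)$. Moreover, $q>\ell$ on $[0,r_*)$ and $r_t\to r_*$.
\end{lemma}

\subsection{Retraining Framework without Memory}

For an aggregator $g:\R\times\{\pm1\}\to\R$, one round of plain retraining is the map
\begin{equation}\label{eq:plain}
T_g(\bt)=N\big(U_g(N(\bt))\big),\qquad U_g(\bt)=\frac1n\X^\T g(\X\bt,\hby).
\end{equation}
We normalize because only the direction of a model affects its decisions. Full retraining is $g(u,\hy)=\sign(u)$, and consensus-based retraining is $g(u,\hy)=\hy\,\mathbf 1(u\hy>0)$ \cite{Das}.

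\begin{definition}\label{def:stable}
A unit vector $\bt$ is an \emph{$L$-stable fixed point} if $T_g(\bt)=\bt$ and
\[
\limsup_{\bt'\to\bt,\ \|\bt'\|=1}\frac{\|T_g(\bt')-\bt\|}{\|\bt'-\bt\|}\le L.
\]
We call it \emph{stable} if this holds with $L=1$.
\end{definition}

For continuously differentiable $g$, the Jacobians are
\begin{equation}\label{eq:jac}
T_g'(\bt)=\frac{\bm P^\perp_{T_g(\bt)}\,U_g'(N(\bt))\,\bm P^\perp_{\bt}}{\|U_g(N(\bt))\|\,\|\bt\|},\qquad U_g'(\bt)=\frac1n\X^\T\diag\big(g'(\X\bt,\hby)\big)\X.
\end{equation}
At a fixed point $T_g'$ is symmetric, so its norm equals its spectral radius. Hence every attracting or Lyapunov stable fixed point is stable in our sense. For the two hard-label schemes, every fixed point with no zero prediction is $0$-stable.

\subsection{Analysis of the Retraining Process}

We move gradually from the given labels to the model's predictions. Let $q_0=q(0)>0$, let $\underline r$ solve $\ell(\underline r)=q_0$, and put $I=[\underline r,r_*]$. For $r\in I$, let $s=s(r)\in[0,1]$ solve
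\begin{equation}\label{eq:s}
\frac{\big(q_0+s(q(r)-q_0)\big)^2}{q_0+s^2(q(r)-q_0)}=\ell(r).
\end{equation}
The solution is unique and continuous, with $s(\underline r)=0$ and $s(r_*)=1$ (Appendix~\ref{app:scalar}). Set
\[
\phi_r=(1-s)f_0+sf_r,\qquad V_r^2=\frac{\alpha(1-r/\gamma^2)}{\E\phi_r(\Omega,\hY)^2},\quad V_r>0,
\]
and define the aggregator $g_r$ by
\begin{equation}\label{eq:gr}
g_r\big(\omega+V_r\phi_r(\omega,\hy),\,\hy\big)=\phi_r(\omega,\hy),\qquad\omega\in\R.
\end{equation}
This is well defined because $\phi_r$ is smooth, bounded and non-decreasing in $\omega$. The first aggregator $g_{\underline r}=\tanh H(\hy)$ ignores the prediction. For the last one, $g_*:=g_{r_*}$, we have $V_{r_*}=(\gamma^2-r_*)/\sqrt{r_*}$. Thus $g_*(u,\hy)$ is the unique solution of
\begin{equation}\label{eq:gstar}
g=\tanh\Big(\sqrt{r_*}\,u-(\gamma^2-r_*)\,g+H(\hy)\Big).
\end{equation}
The middle term removes the echo of the sample's own target. AMP remembers that target, whereas $g_*$ infers it from the prediction. The following theorem is proved in Appendix~\ref{app:gmm}.

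\begin{theorem}\label{thm:gmm}
Under Assumption~\ref{ass:gmm}, there are $m_0$ and $c\in(0,1)$, depending only on $(\alpha,\gamma,p,\pi_+)$, with the following property. Fix $m\ge m_0$ and run
\[
\bt^{t+1}=T_{g_{r(t)}}(\bt^t),\qquad r(t)=\underline r+(r_*-\underline r)\min(t/m,1),\qquad\bt^0=\bm0.
\]
Then whp there is a stable fixed point $\bt^\infty$ of $T_{g_*}$ such that $\|\bt^t-\bt^\infty\|\le c^{t-m}$ for all $t\ge m$. In addition,
\[
P_e(\bt^\infty)\stackrel{p}{\longrightarrow}\Phi(-\sqrt{r_*}).
\]
\end{theorem}

The bound holds for all $t$ at once, so no early stopping is needed.

\subsection{Optimality and Uniqueness of the Aggregator}

An \emph{estimator} is a unit vector computed from $(\X,\hby)$. The next theorem is proved in Appendix~\ref{app:unique}. Part (i) agrees with the formula of \cite{LC}. We include a proof because part (ii) needs it for all class proportions.

\begin{theorem}\label{thm:unique}
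Under Assumption~\ref{ass:gmm}, let $\bmu$ be uniform on the sphere of radius $\gamma$.

\smallskip\noindent(i) Every estimator satisfies $\limsup\E[\bmu^\T\hbt]\le\sqrt{r_*}$. Hence its error cannot converge to a value below $\Phi(-\sqrt{r_*})$.

\smallskip\noindent(ii) Let $g$ be a fixed aggregator that is Lipschitz, or bounded with finitely many discontinuities, and is not zero almost everywhere. Suppose some estimator satisfies
\[
\|T_g(\hbt)-\hbt\|\stackrel{p}{\longrightarrow}0,\qquad P_e(\hbt)\stackrel{p}{\longrightarrow}\Phi(-\sqrt{r_*}).
\]
Then $g$ equals a positive multiple of $g_*$ almost everywhere.
\end{theorem}

\noindent\textbf{Discussion.} Part (ii) rules out full and consensus-based retraining. It also rules out the hyperbolic tangent of any polynomial in $u$, because $\operatorname{artanh}g_*$ is a linear function plus a bounded nonconstant one. The optimal AMP aggregator and the BayesMix formula of \cite{JDEM} both have this form. With any fixed parameters, neither attains the optimal error at a fixed point of \eqref{eq:plain}.

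\section{Generalized Linear Model (GLM)}

Now let $\bm x_i\sim{\sf N}(\bm0,\bm I_d)$ and $\PP(y_i=1\mid\bm x_i)=h(\bm x_i^\T\bb)$ with $\|\bb\|=1$. This is the model of \cite{JDEM} with the scale absorbed into the link. The label noise, the map \eqref{eq:plain} and Definition~\ref{def:stable} are unchanged. For the sign link $h(z)=\mathbf 1(z>0)$, the test error is $P_e(\bt)=\angle(\bt,\bb)/\pi$.

\begin{assumption}\label{ass:glm}
We have $d/n\to\alpha\in(0,\infty)$, the link $h$ is measurable, and $p\in(0,\frac12)$ is fixed.
\end{assumption}

The following lower bound (proved in Appendix~\ref{app:floor}) needs no regularity of the aggregator.

\begin{theorem}\label{thm:floor}
Under Assumption~\ref{ass:glm}, let $g$ be any deterministic measurable aggregator, possibly depending on $n$. Fix $L\ge0$ and
\[
0<\varphi<\frac{\sqrt\alpha}{1+L}\,\max\Big\{\frac1{\sqrt{{\rm e}(1+\alpha)}},\ 1-8\sqrt\alpha\Big\}.
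\]
Then whp $T_g$ has no $L$-stable fixed point with $\angle(\bt,\bb)<\varphi$.
\end{theorem}

For intuition, note that even one round started at $\bb$ moves the model by about $\sqrt\alpha$ or more. If $T_g$ has slope $j$ near $\bb$, the fixed point is displaced by this amount divided by $1-j$. Stability forces $j\ge-1$, so feedback can at best halve the displacement.

\medskip\noindent\textbf{Optimal choice of aggregator functions.} This suggests using the prediction itself as the target, and adding enough negative feedback near the decision boundary to bring the slope close to $-1$. For $w\in(0,1)$, let
\begin{equation}\label{eq:gw}
g^w(u,\hy)=u+\frac{\sqrt{2\pi}}{1-2p}\,\hy\,\exp\Big(-\frac{u^2}{2w^2}\Big).
\end{equation}

\begin{theorem}\label{thm:attain}
Under Assumption~\ref{ass:glm}, let $h$ be the sign link. For every $\eps>0$ there are $w$ and $\alpha_0>0$, depending on $(\eps,p)$, such that the following holds for $\alpha<\alpha_0$. Whp, iterating $T_{g^w}$ from $N(\X^\T\hby)$ converges to a stable fixed point $\bt^\infty$ with $\angle(\bt^\infty,\bb)\le(1+\eps)\sqrt\alpha/2$.
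\end{theorem}

The proof is in Appendix~\ref{app:attain}. Letting $n,d\to\infty$ and then $\alpha\to0$, the two theorems show that the best error at a stable fixed point is $(1+o(1))\sqrt\alpha/(2\pi)$. The leading term does not depend on $p$. The corresponding rate for AMP follows from its state evolution (Appendix~\ref{app:amp}).

\begin{propo}\label{pro:amp}
For the sign link, put $B=\sqrt2(1-2p)^2/(\pi\alpha)$. The limiting error of the $t$-th optimal AMP iterate of \cite{JDEM} is at most $\pi^{-1}B^{-(1-2^{-t})}$. As $t\to\infty$, this bound tends to $\alpha/(\sqrt2(1-2p)^2)$.
\end{propo}

\noindent\textbf{Discussion.} Theorem~\ref{thm:floor} does not extend to transient iterates. In the notation of \cite{JDEM}, the first AMP iterate is $\bb^1=\X^\T\hby$ and the second is
\[
\bb^2=\X^\T\big[g_1\big(\X\bb^1-\tfrac dn\hby,\hby\big)-C_1\hby\big].
\]
The scalars $C_1$ and $\|\bb^1\|/\sqrt n$ converge, so this is asymptotically one round of plain retraining. Its error is $O(\alpha^{3/4})$ by Proposition~\ref{pro:amp}. Thus, for small $\alpha$, \emph{one well-chosen round of plain retraining beats every stable limit of plain retraining}.

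\section{Linear Probing}\label{sec:probe}

We return to the GMM and replace averaging by regularized loss minimization. Let $A:\R\to\R$ be convex with a Lipschitz derivative, and let $\Lambda>0$. Given targets $\bm v^t$, the learner returns
\[
\bt^{t+1}=\arg\min_{\bt}\ \frac1n\sum_{i=1}^n\big[A(\bm x_i^\T\bt)-v_i^t\,\bm x_i^\T\bt\big]+\frac\Lambda2\|\bt\|^2.
\]
Ridge regression is $A(u)=u^2/2$. Cross-entropy with soft label $(1+v)/2$ is $A(u)=\log(2\cosh u)$. Starting from $\bt^0=\bm0$, we use the targets
\begin{equation}\label{eq:probe}
\bm v^t=A'(\X\bt^t)+\frac{\Lambda\,g_r(\X N(\bt^t),\hby)}{\|U_{g_r}(N(\bt^t))\|},\qquad r=r(\lfloor t/K\rfloor),
\end{equation}
with $r(\cdot)$ as in Theorem~\ref{thm:gmm}. They depend on earlier rounds only through the current model. They may leave $[-1,1]$, but the objective remains strongly convex. The next theorem is proved in Appendix~\ref{app:probe}.

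\begin{theorem}\label{thm:probe}
Under Assumption~\ref{ass:gmm}, for every such $A$ and $\Lambda$ there are integers $m,K$, independent of $n$, for which $\bt^t$ whp converges geometrically to a fixed point $\bt^\infty$ of $T_{g_*}$. Moreover, $P_e(\bt^\infty)\stackrel{p}{\to}\Phi(-\sqrt{r_*})$.
\end{theorem}

\section{Conclusion}

In the GMM, a change of aggregator fully replaces the memory terms of AMP. In the GLM with the sign link, no aggregator does so at a stable fixed point, and the error rises from order $\alpha$ to $\sqrt\alpha/(2\pi)$.

Several questions remain. Our schedule uses the model parameters, and we have no explicit bound on $m_0$. We do not know whether iterating $g_*$ alone from the initial model suffices. The lower bound concerns the averaging learner, and we have shown it to be sharp only as $\alpha\to0$. We also leave open whether a schedule stopped at a prescribed round can improve on $\alpha^{3/4}$.

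\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

\section{Proof of Lemma~\ref{lem:se} and Scalar Estimates}\label{app:scalar}

The quantity $1-q(r)$ is the minimum mean-square error for estimating $Y$ from $(\Omega,\hY)$. The best estimator of the form $f_0+a(\Omega-\sqrt rf_0)$ has error $(1-q_0)/(1+r(1-q_0))<1/(1+r)$. Therefore
\begin{equation}\label{eq:key}
r(1-q(r))<q(r).
\end{equation}
The derivative of the minimum mean-square error in $r$ is minus the expected squared posterior variance \cite{GWSV}. Applied conditionally on $\hY$, this gives $q'=\E(1-f_r^2)^2\in(0,1-q]$. So $q$ is strictly increasing, and $q(r)/r$ is strictly decreasing by \eqref{eq:key}. Also $q(r)/r\to\infty$ as $r\downarrow0$, while $\ell(r)/r$ increases to infinity on $(0,\gamma^2)$. The two curves thus cross exactly once. The increasing continuous map $\ell^{-1}\circ q$ lies above the diagonal before $r_*$ and below it afterwards, so $r_t\to r_*$. This proves the lemma.

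The derivative in $s$ of the left side of \eqref{eq:s} has the sign of $q_0(1-s)$. That side therefore increases strictly from $q_0$ to $q(r)$ on $[0,1]$. Since $q_0\le\ell(r)\le q(r)$ on $I$, the stated properties of $s(r)$ follow.

For $r\in I$, abbreviate $\phi=\phi_r(\Omega,\hY)$ and put
\[
\rho=\frac{\sqrt r}\gamma,\quad\tau=\sqrt{1-\rho^2},\quad\sigma^2=\E\phi^2,\quad V=V_r=\frac{\tau\sqrt\alpha}\sigma,\quad\kappa=\frac\alpha V,\quad\lambda=\kappa+\E\phi'.
\]
These are positive and continuous on the compact interval $I$, and $\max_I\tau<1$. We claim that
\begin{equation}\label{eq:three}
\gamma\,\E[Y\phi]=\rho\kappa,\qquad\E\phi'^2\le\sigma^2,\qquad\gamma^2\,\E\phi'<\kappa.
\end{equation}
Since $f_0=\E[f_r\mid\hY]$, we have $\E[Y\phi]=q_0+s(q-q_0)$ and $\sigma^2=q_0+s^2(q-q_0)$. The first claim is then a restatement of \eqref{eq:s}. Next, $\phi'=s\sqrt r(1-f_r^2)$, so \eqref{eq:key} gives $\E\phi'^2\le s^2r(1-q)\le s^2q\le\sigma^2$. It also gives $\gamma\rho\,\E\phi'=sr(1-q)<(1-s)q_0+sq=\rho\kappa/\gamma$, which is the third claim.

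Let $D=g_r'(\Omega+V\phi,\hY)=\phi'/(1+V\phi')$. From $0\le\phi'\le\gamma$ and $|\phi''|\le\gamma^2$ we get
\[
0\le g_r'\le\bar D:=\frac\gamma{1+V\gamma}<\frac1V,\qquad|g_r''|\le\gamma^2.
\]
Write $K_\nu(x)=x/(1-\nu x)$, so that $K_V(D)=\phi'$. At $\nu=V$, the function $\E K_\nu(D)+\alpha/\nu$ equals $\lambda$ and has derivative $\E\phi'^2-\sigma^2/\tau^2<0$. Moreover, $(1+\gamma^2)\E K_V(D)<\lambda$ by \eqref{eq:three}. By compactness there are $\delta_0,c_0>0$ such that, for all $r\in I$, the choice $\nu=V+\delta_0$ satisfies $\nu\bar D<1$ and
\begin{equation}\label{eq:margin}
\max\Big\{\E K_\nu(D)+\frac\alpha\nu,\ (1+\gamma^2)\,\E K_\nu(D)\Big\}\le\lambda-2c_0.
\end{equation}

\section{Proof of Theorem~\ref{thm:gmm}}\label{app:gmm}

We construct a continuous curve of approximate fixed points, show that $T_{g_r}$ contracts near it, and follow the curve. Constants $C$ depend only on the model parameters. We use throughout that $\|\X\|\le C\sqrt n$ whp.

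\subsection{Two Gaussian lemmas}

Let $G_0,G_1,\dots$ be i.i.d.\ standard normal variables, independent of $(Y,\hY)$. Choose an orthonormal basis $Q_1,Q_2,\dots$ of $L^2(Y,\hY,G_0,G_1,\dots)$ in which $Q_j$ depends only on $(Y,\hY,G_0,\dots,G_{j-1})$. To obtain one, list the products of an orthonormal basis of $L^2(Y,\hY)$ with multivariate Hermite polynomials. At step $j$, take the first unused element that involves only the permitted variables. Such an element always exists, and every element is eventually taken.

\begin{lemma}\label{lem:expose}
Fix $k$. On an enlarged probability space there are orthonormal vectors $\bm e_0=\bmu/\gamma,\bm e_1,\dots,\bm e_k\in\R^d$, and i.i.d.\ standard Gaussian vectors $\bm G_0,\dots,\bm G_k\in\R^n$ independent of $(\bm y,\hby)$, with the following properties. Let $\bm Q_j$ be $Q_j$ evaluated row by row. Then
\[
\X\bm e_0=\gamma\bm y+\bm G_0,\qquad\|\X\bm e_j-\bm G_j-\sqrt\alpha\,\bm Q_j\|_n\stackrel p\to0\quad(1\le j\le k),\qquad\X\bm P^\perp=\bm\Pi^\perp\bm Z\bm P^\perp.
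\]
Here $\bm P$ projects onto the span of the $\bm e_j$, and $\bm\Pi$ is a rank-$k$ orthogonal projection whose range contains the $\bm Q_j$. The matrix $\bm Z$ is standard Gaussian and independent of the $\sigma$-field $\mathcal F$ generated by $\bm y,\hby,\bm\Pi$ and all $\bm e_j,\bm G_j,\X\bm e_j$.
\end{lemma}

\begin{proof}
The case $k=0$ is the data model. Suppose the claim holds for $k-1$, with $\bm P_-,\bm\Pi_-,\bm Z_-$. The vector $\bm Q_k$ is already determined. Put $\bm o=N(\bm\Pi_-^\perp\bm Q_k)$, or take any unit vector in the range of $\bm\Pi_-^\perp$ if this vanishes. Orthonormality of the $Q_j$ and the law of large numbers give $\|\sqrt n\,\bm o-\bm Q_k\|_n\stackrel p\to0$.

Reveal $\bm h=\bm P_-^\perp\bm Z_-^\T\bm o$, which is conditionally standard Gaussian in dimension $d-k$. Set $\bm e_k=N(\bm h)$ and $\bm\Pi=\bm\Pi_-+\bm o\bm o^\T$. Then
\[
\X\bm P_-^\perp=\|\bm h\|\,\bm o\bm e_k^\T+(\bm\Pi^\perp\bm Z_-\bm e_k)\bm e_k^\T+\bm\Pi^\perp\bm Z_-\bm P^\perp.
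\]
Given the past and $\bm h$, the last two terms are independent standard Gaussian blocks. Complete them with fresh Gaussian variables in the missing directions to obtain $\bm G_k$ and $\bm Z$. Then $\X\bm e_k=\|\bm h\|\bm o+\bm\Pi^\perp\bm G_k$. The claim follows since $\|\bm h\|/\sqrt n\stackrel p\to\sqrt\alpha$ and $\|\bm\Pi\bm G_k\|=O_P(1)$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $\bm Z\in\R^{n\times d}$ and $\bm G\in\R^n$ be independent and standard Gaussian. Consider a compact set of triples $(\psi,\bm a,\bm\zeta)\in\R\times\R^n\times\R^d$, independent of $(\bm Z,\bm G)$, on which $\|\bm a\|,\|\bm\zeta\|\le C$. Then
\[
\sup\big(\psi+\bm a^\T\bm Z\bm\zeta\big)\le\sup\Big(\psi+\|\bm\zeta\|\big(\bm a^\T\bm G+\sqrt d\,\|\bm a\|\big)\Big)+O_P(1).
\]
\end{lemma}

\begin{proof}
Condition on the set, and take independent standard Gaussians $z\in\R$ and $\bm h\in\R^d$. The processes $\bm a^\T\bm Z\bm\zeta+z\|\bm a\|\|\bm\zeta\|$ and $\|\bm\zeta\|\bm a^\T\bm G+\|\bm a\|\bm h^\T\bm\zeta$ have equal variances. The covariance of the first exceeds that of the second by
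\[
(\|\bm a\|\|\tilde{\bm a}\|-\bm a^\T\tilde{\bm a})(\|\bm\zeta\|\|\tilde{\bm\zeta}\|-\bm\zeta^\T\tilde{\bm\zeta})\ge0.
\]
So the first has smaller mean-square increments, and deleting its $z$ term reduces them further. The Sudakov--Fernique inequality \cite[Theorem 2.2.3]{AT} says that, of two Gaussian processes with the same means, the one with smaller increments has the smaller expected supremum. Apply it with mean $\psi$, and use $\bm h^\T\bm\zeta\le\|\bm h\|\|\bm\zeta\|$ and $\E|\|\bm h\|-\sqrt d|=O(1)$. This proves the claim in expectation, with an error $O(1)$. Both suprema in the statement are $C^2$-Lipschitz functions of standard Gaussian variables, so they have bounded variance.
\end{proof}

\subsection{A curve of approximate fixed points}

For a unit sequence $a=(a_j)_{j\ge1}\in\ell^2$, put
\[
G(a)=\sum_ja_jG_j,\qquad Q(a)=\sum_ja_jQ_j,\qquad\Omega(a)=\rho(\gamma Y+G_0)+\tau G(a).
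\]
The triple $(Y,\hY,\Omega(a))$ has the law of $(Y,\hY,\Omega)$.

\begin{lemma}\label{lem:curve}
For each $r\in I$ there is a unique unit sequence $a=a(r)$ with $\phi_r(\Omega(a),\hY)=\sigma Q(a)$. It is continuous in $r$.
\end{lemma}

\begin{proof}
Let $\mathcal S_r(a)$ be the coefficient sequence of $\phi_r(\Omega(a),\hY)/\sigma$ in the basis $(Q_j)$. Then $\mathcal S_r$ maps the unit sphere to itself. If $F$ has orthonormal Hermite coefficients $F_l$ and $t=\langle a,b\rangle$, then
\[
\E\big(F(G(a))-F(G(b))\big)^2=2\sum_lF_l^2(1-t^l)\le2(1-t)\sum_llF_l^2=\|a-b\|^2\,\E F'(G)^2.
\]
Apply this conditionally on $(Y,\hY,G_0)$ and use $\E\phi'^2\le\sigma^2$. We obtain $\|\mathcal S_r(a)-\mathcal S_r(b)\|\le\tau\|a-b\|$, a contraction uniformly in $r$. For fixed $a$, the point $\mathcal S_r(a)$ is continuous in $r$ by dominated convergence. Banach's theorem gives a unique fixed point, continuous in $r$.
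\end{proof}

Let $a^k$ be the normalized truncation of $a(r)$ to its first $k$ coordinates. Define
\[
\obt_r=\rho\bm e_0+\tau\sum_{j=1}^ka_j^k\bm e_j,\qquad\bm\omega=\rho(\gamma\bm y+\bm G_0)+\tau\sum_{j=1}^ka_j^k\bm G_j,\qquad\bm\phi=\phi_r(\bm\omega,\hby).
\]
The vectors $\bm e_j$ do not depend on $r$. We write $\bm u\approx\bm v$ if, for every $\eta>0$ and all sufficiently large fixed $k$, the two sides are whp within distance $\eta$. Vectors indexed by samples are measured in $\|\cdot\|_n$.

\begin{lemma}\label{lem:approx}
For each $r\in I$, we have $\X\obt_r\approx\bm\omega+V\bm\phi$ and $U_{g_r}(\obt_r)\approx\lambda\obt_r$.
\end{lemma}

\begin{proof}
Since $\mathcal S_r(a^k)-a^k\to0$, the law of large numbers gives $\bm\phi\approx\sigma\sum_ja_j^k\bm Q_j$. With Lemma~\ref{lem:expose} this proves the first claim. By \eqref{eq:gr} and the Lipschitz property of $g_r$, it follows that $U_{g_r}(\obt_r)\approx\X^\T\bm\phi/n$.

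By Stein's lemma and \eqref{eq:three}, the $\bm e_0$ coordinate of $\X^\T\bm\phi/n$ tends to $\gamma\E[Y\phi]+\rho\E\phi'=\rho\lambda$. For $1\le j\le k$, its $\bm e_j$ coordinate tends to $\tau a_j^k\E\phi'+\sqrt\alpha\,\sigma\mathcal S_r(a^k)_j$. Since $\sqrt\alpha\sigma=\tau\kappa$, the vector of these $k$ limits differs from $\lambda\tau a^k$ by $o(1)$ as $k\to\infty$. The remaining component is $\bm P^\perp\bm Z^\T\bm\Pi^\perp\bm\phi/n$, whose norm is whp at most $C\|\bm\Pi^\perp\bm\phi\|_n\approx0$.
\end{proof}

\subsection{Contraction near the curve}

\begin{lemma}\label{lem:hess}
There is $\eps_1>0$, independent of $r$ and $k$, with the following property. For each $r\in I$ and all large $k$, whp
\[
\big\|\bm P^\perp_{\obt_r}U_{g_r}'(\bt)\bm P^\perp_{\obt_r}\big\|\le\lambda-c_0\qquad\text{whenever }\|\bt-\obt_r\|\le\eps_1.
\]
\end{lemma}

\begin{proof}
Put $\bm D=g_r'(\bm\omega+V\bm\phi,\hby)\in\R^n$. For a small $\eps>0$ chosen below, define the $\mathcal F$-measurable set
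\[
\mathcal D=\{\bm t\in[0,\bar D]^n:\|\bm t-\bm D\|_n\le\eps\}.
\]
By Lemma~\ref{lem:approx} and $|g_r''|\le\gamma^2$, whp $g_r'(\X\bt,\hby)\in\mathcal D$ throughout the ball of radius $\eps_1=\eps/C$. Since $U'_{g_r}$ is positive semidefinite, it suffices to show that $M^2\le\lambda-c_0$ whp, where
\[
M=\sup\big\{\|\diag(\bm t)^{1/2}\X\bm v\|_n:\ \bm t\in\mathcal D,\ \|\bm v\|=1,\ \bm v\perp\obt_r\big\}.
\]

Write $\bm v=\sum_{j=0}^kx_j\bm e_j+\bm\zeta$ with $\bm P\bm\zeta=\bm0$, so that $\X\bm v=\X\bm P\bm v+\bm\Pi^\perp\bm Z\bm\zeta$. Express the norm as a supremum over unit vectors $\bm w$. Apply Lemma~\ref{lem:compare} with $\bm a=\bm\Pi^\perp\diag(\bm t)^{1/2}\bm w$ and $\psi=\bm w^\T\diag(\bm t)^{1/2}\X\bm P\bm v$. The term $\sqrt d\|\bm\zeta\|\|\bm a\|$ is the maximum of $\bm w^\T\diag(\bm t)^{1/2}\bm\delta$ over $\bm\delta$ with $\bm\Pi\bm\delta=\bm0$ and $\|\bm\delta\|\le\sqrt d\|\bm\zeta\|$. Using Lemma~\ref{lem:expose} and $\|\bm\Pi\bm G\|=O_P(1)$, we get
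\[
M\le\sup_{\bm t,\bm v,\bm\delta}\|\diag(\bm t)^{1/2}(\bm b+\bm\Delta)\|_n+o_P(1),
\]
where
\[
\bm b=x_0\gamma\bm y+\sum_{j=0}^kx_j\bm G_j+\|\bm\zeta\|\bm G,\qquad\bm\Delta=\sqrt\alpha\sum_{j=1}^kx_j\bm Q_j+\bm\delta.
\]
The two parts of $\bm\Delta$ are orthogonal, so $\|\bm\Delta\|_n^2\le\alpha(1-x_0^2)+o_P(1)$ uniformly.

Take $\nu$ from \eqref{eq:margin}. For $0\le t<1/\nu$, Cauchy--Schwarz gives $t(b+\Delta)^2\le K_\nu(t)b^2+\Delta^2/\nu$. The function $K_\nu$ is $C$-Lipschitz on $[0,\bar D]$, so for $\bm t\in\mathcal D$,
\[
\frac1n\sum_iK_\nu(t_i)b_i^2\le\frac1n\sum_iK_\nu(D_i)b_i^2+C\eps\Big(\frac1n\sum_ib_i^4\Big)^{1/2}.
\]
The averages on the right are polynomials in the unit vector $(x_0,\dots,x_k,\|\bm\zeta\|)$, and their coefficients obey the law of large numbers. They therefore converge uniformly to their expectations.

Each $b_i$ is $x_0\gamma y_i$ plus a standard normal variable. The condition $\bm v\perp\obt_r$ reads $\rho x_0+\tau\sum_ja_j^kx_j=0$, so this normal variable is independent of $(y_i,\hy_i,\omega_i)$. Hence $\E[K_\nu(D_i)b_i^2]=(1+\gamma^2x_0^2)\E K_\nu(D)$ and $\E b_i^4\le C$. Altogether,
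\[
M^2\le\max_{x_0^2\le1}\Big[(1+\gamma^2x_0^2)\,\E K_\nu(D)+\frac{\alpha(1-x_0^2)}\nu\Big]+C\eps+o_P(1).
\]
The bracket is affine in $x_0^2$, and \eqref{eq:margin} bounds its values at both endpoints by $\lambda-2c_0$. The constant $C$ does not depend on $k$ or $r$, so we may choose $\eps<c_0/C$.
\end{proof}

\begin{propo}\label{pro:contract}
There are $c,\eps_0\in(0,1)$ such that the following holds for each $r\in I$, each $\eta\in(0,\eps_0]$ and all large $k$. Whp, $T_{g_r}$ has a fixed point $\bt_r$ with $\|\bt_r-\obt_r\|\le\eta$, and is $c$-Lipschitz on the ball of radius $\eps_0$ about $\bt_r$.
\end{propo}

\begin{proof}
Whp $\|U'_{g_r}\|\le C$ everywhere. By Lemma~\ref{lem:approx}, we then have $\|U_{g_r}(N(\bt))-\lambda\obt_r\|\le C\eps_0$ on the ball of radius $2\eps_0$ about $\obt_r$. On this ball, the denominator in \eqref{eq:jac} is $\lambda+O(\eps_0)$ and both projections are $\bm P^\perp_{\obt_r}+O(\eps_0)$. Lemma~\ref{lem:hess} gives $\|T'_{g_r}\|\le1-c_0/\lambda+C\eps_0$. For small $\eps_0$ this is at most some $c<1$, uniformly in $r$.

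By Lemma~\ref{lem:approx} again, whp $\|T_{g_r}(\obt_r)-\obt_r\|\le(1-c)\eta$. So $T_{g_r}$ maps the ball into itself, and its unique fixed point there is within $\eta$ of $\obt_r$.
\end{proof}

\subsection{Following the curve}

The curve $\Gamma(r)=(\rho,\tau a(r))\in\R\times\ell^2$ is uniformly continuous on $I$. Also, $\|\obt_r-\obt_{r'}\|\to\|\Gamma(r)-\Gamma(r')\|$ as $k\to\infty$. Choose $m_0$ so that, for $m\ge m_0$, consecutive points $\Gamma(r(t))$ are within $(1-c)\eps_0/2$. Apply Proposition~\ref{pro:contract} at the $m+1$ grid points, with $\eta\le(1-c)\eps_0/8$ and $k$ large. Then whp consecutive fixed points $\bt_{r(t)}$ are within $(1-c)\eps_0$.

The map $T_{g_{\underline r}}$ is constant, so $\bt^1=\bt_{r(0)}$. If $\|\bt^t-\bt_{r(t-1)}\|\le c\eps_0$, then $\|\bt^t-\bt_{r(t)}\|\le\eps_0$, and hence $\|\bt^{t+1}-\bt_{r(t)}\|\le c\eps_0$. By induction, $\|\bt^m-\bt_{r_*}\|\le\eps_0$. From then on the map is $T_{g_*}$, which gives the geometric bound with $\bt^\infty=\bt_{r_*}$.

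The limit $\bt^\infty$ of the algorithm does not depend on $\eta$ or $k$, so $\bt^\infty\approx\obt_{r_*}$. Since $\bmu^\T\obt_{r_*}=\sqrt{r_*}$, we conclude that $\bmu^\T\bt^\infty\stackrel p\to\sqrt{r_*}$.\qed

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

\noindent\textbf{Part (i).} We use an area argument in the style of \cite{DAM}, with the sample size as the parameter. Let $\PP_{\bm m}$ be the law of one pair $(\bm x,\hy)$ when the mean vector is $\bm m$. Its density with respect to $\PP_{\bm0}$ is ${\rm e}^{-\|\bm m\|^2/2}\cosh(\bm m^\T\bm x+H(\hy))/\cosh H(\hy)$. For unit $\bt$ it follows that
\[
{\rm KL}(\PP_{\bmu}\|\PP_{\sqrt r\bt})=J(\gamma^2,\gamma)-J(r,\bmu^\T\bt),\qquad J(r,x)=-\frac r2+\E\log\frac{\cosh(\sqrt r(xY+G)+H(\hY))}{\cosh H(\hY)}.
\]
The function $J(r,\cdot)$ is convex, with slope $\sqrt rq(r)>0$ at $\sqrt r$. The mutual information $\mathsf I(Y;\Omega\mid\hY)$ equals $r/2-J(r,\sqrt r)$. By the I-MMSE identity (see \cite{GWSV}) its derivative is $(1-q(r))/2$. Hence $J(r,\sqrt r)=\frac12\int_0^rq$.

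In dimension $d$, let $i_n$ be the mutual information between $\bmu$ and sample $n+1$, given the first $n$ samples. It is non-increasing in $n$ and at most $\gamma^2/2$. The posterior predictive law minimizes expected KL divergence, so every estimator based on $n$ samples satisfies
\begin{equation}\label{eq:in}
i_n\le J(\gamma^2,\gamma)-\E J(r,\bmu^\T\hbt)\qquad\text{for all }r.
\end{equation}
Let $r_\delta$ be the value of $r_*$ for $\alpha=1/\delta$. It is the inverse of the increasing bijection
\[
\delta(u)=\frac u{\gamma^2(\gamma^2-u)q(u)}
\]
from $(0,\gamma^2)$ onto $(0,\infty)$. Applying \eqref{eq:in} to the estimator of Theorem~\ref{thm:gmm} gives
\begin{equation}\label{eq:iupper}
\limsup_{d\to\infty}i_{\lfloor\delta d\rfloor}\le\iota(\delta):=\frac12\int_{r_\delta}^{\gamma^2}q.
\end{equation}

We show that this bound is tight. Fix $\Delta>0$ and put $x=r_\Delta/\gamma^2$. With $\Delta d$ samples, the same estimator has limiting cosine $\sqrt x$ with $\bmu$. A spherical cap of cosine $t>0$ has normalized measure at most $(1-t^2)^{(d-1)/2}$. The chain rule and Fano's inequality thus give
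\[
\liminf_{d\to\infty}\frac1d\sum_{n<\Delta d}i_n\ge\frac12\log\frac1{1-x}.
\]
On the other hand, by Fubini's theorem,
\[
\int_0^\Delta\iota=\frac12\int_0^{\gamma^2}q(u)\min\{\Delta,\delta(u)\}\,{\rm d}u\le\frac12\log\frac1{1-x}+\frac x2\Big(\frac{q(\gamma^2)}{q(r_\Delta)}-1\Big).
\]
The last term vanishes as $\Delta\to\infty$. Suppose $i_n\le\iota(\delta)-2\eps$ along a subsequence with $n/d\to\delta$. Since $i_n$ is monotone and $\iota$ is continuous, \eqref{eq:iupper} then holds along this subsequence with a deficit $\eps$ on a fixed interval to the right of $\delta$. By the reverse Fatou lemma, this contradicts the last two displays for large $\Delta$.

Hence $i_n\to\iota(1/\alpha)=J(\gamma^2,\gamma)-J(r_*,\sqrt{r_*})$. Now apply \eqref{eq:in} with $r=r_*$, and bound $J(r_*,\cdot)$ below by its tangent at $\sqrt{r_*}$. This proves (i).

\medskip\noindent\textbf{Part (ii).} Both $\bmu^\T\hbt$ and $\bmu^\T\bt^\infty$ tend to $\sqrt{r_*}$ in probability. Therefore
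\[
\bmu^\T N(\hbt+\bt^\infty)=\sqrt{r_*}\,\big(1-\|\hbt-\bt^\infty\|^2/4\big)^{-1/2}+o_P(1).
\]
Part (i), applied to this estimator, forces $\|\hbt-\bt^\infty\|\stackrel p\to0$. Take $r=r_*$ in Appendix~\ref{app:gmm}. Then $\hbt\approx\obt_{r_*}$ and $\X\hbt\approx\bm\omega+V\bm\phi$.

It follows that $g(\X\hbt,\hby)\approx g(\bm\omega+V\bm\phi,\hby)$. This is immediate for Lipschitz $g$. For bounded $g$, the entries of $\bm\omega+V\bm\phi$ have a fixed law with a density. So all but a small fraction of them lie in a compact set away from the discontinuities, where uniform continuity applies.

Write $\phi=\phi_{r_*}(\Omega(a),\hY)$ and $\Psi=g(\Omega(a)+V\phi,\hY)$. For fixed $j\ge1$, Lemma~\ref{lem:expose} gives
\[
\bm e_j^\T U_g(\hbt)\approx\E[(G_j+\sqrt\alpha Q_j)\Psi]=a_j\E[G(a)\Psi]+\sqrt\alpha\,\E[Q_j\Psi].
\]
The equality holds because $G_j-a_jG(a)$ is independent of $\Psi$. By assumption $U_g(\hbt)=\|U_g(\hbt)\|\hbt+o_P(1)$, and $\bm e_j^\T\hbt\approx\tau a_j$. Comparing coordinates $i$ and $j$ yields $a_i\E[Q_j\Psi]=a_j\E[Q_i\Psi]$ for all $i,j$. Since $(Q_j)$ is a basis, $\Psi$ is a multiple of $Q(a)=\phi/\sigma$.

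Given either value of $\hY$, the variable $\Omega+V\phi$ has a positive density on $\R$. By \eqref{eq:gr}, $g=c'g_*$ almost everywhere for some $c'\ne0$. Finally $U_g(\hbt)\approx c'\lambda\hbt$ by Lemma~\ref{lem:approx}, so $c'>0$.\qed

\section{Proof of Theorem~\ref{thm:floor}}\label{app:floor}

A stable fixed point is surrounded by a definite volume of approximate fixed points. We show that the expected volume of such points near $\bb$ is too small. Let $\upsilon_m\le(2\pi{\rm e}/m)^{m/2}$ be the volume of the unit ball in $\R^m$. For unit $\bt$, put $\bm u=\X\bt$ and $\bm\xi(\bt)=\bm P^\perp_{\bt}\X^\T\bm u/\|\bm u\|$.

\begin{lemma}\label{lem:small}
Fix a unit vector $\bt\ne\pm\bb$, $R\in\R$ and $\eps\in(0,1)$. Put $\tilde\eps=\tan(2\arcsin(\eps/2))$. Then
\[
\PP\big(\|T_g(\bt)-\bt\|\le\eps,\ \|\bm\xi(\bt)\|^2\ge Rd\big)\le\frac{2n^{3/2}\sqrt d}p\,\upsilon_{d-2}\Big(\frac{\tilde\eps^2(n+d)\,{\rm e}^{-R}}{2\pi}\Big)^{(d-1)/2}.
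\]
\end{lemma}

\begin{proof}
Let $\bm e\perp\bt$ be a unit vector in the span of $\bt$ and $\bb$. Let $\bm P_0$ project onto the orthogonal complement of this span, and put $\bm b=\X\bm e$. The matrix $\X\bm P_0$ is independent of $(\bm u,\bm b,\hby)$. Given $\bm u$, the vector $\bm b$ is standard Gaussian. Given $(\bm u,\hby)$, its entries are independent with densities at most ${\rm e}^{-z^2/2}/(p\sqrt{2\pi})$. This follows from Bayes' rule, because each value of $\hy_i$ has conditional probability at least $p$.

Condition on $(\bm u,\hby)$, which determines $\bm v=g(\bm u,\hby)$. The event in the lemma is empty unless $\bm u^\T\bm v>0$. In that case put $\bm w=N(\bm u)$ and $\tilde{\bm v}=\bm v/(\bm w^\T\bm v)$, so that $\tilde{\bm v}-\bm w\perp\bm w$. The event requires $\|\bm P^\perp_{\bt}\X^\T\tilde{\bm v}\|\le\tilde\eps\|\bm u\|$. Also $\|\bm\xi\|^2=\|\bm\xi_0\|^2+(\bm b^\T\bm w)^2$, where $\bm\xi_0=\bm P_0\X^\T\bm w$.

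Let $\chi=1-1/d$ and use $\mathbf 1(\|\bm\xi\|^2\ge Rd)\le{\rm e}^{\chi(\|\bm\xi\|^2-Rd)/2}$. The conditional probability of the event is then at most ${\rm e}^{-R(d-1)/2}E_0E_1$, with the conditional expectations
\[
E_0=\E\Big[\mathbf 1\big(\|\bm P_0\X^\T\tilde{\bm v}\|\le\tilde\eps\|\bm u\|\big){\rm e}^{\chi\|\bm\xi_0\|^2/2}\Big],\qquad E_1=\E\Big[\mathbf 1\big(|\bm b^\T\tilde{\bm v}|\le\tilde\eps\|\bm u\|\big){\rm e}^{\chi(\bm b^\T\bm w)^2/2}\Big].
\]
The vector $\bm\xi_0$ is standard Gaussian in dimension $d-2$ and independent of $\bm P_0\X^\T(\tilde{\bm v}-\bm w)$. Integrating over it first and using $\chi\le1$ gives
\[
E_0\le(2\pi)^{-(d-2)/2}\upsilon_{d-2}(\tilde\eps\|\bm u\|)^{d-2}.
\]

Since $\|\tilde{\bm v}\|\ge1$, some index $i$ has $|\tilde v_i|\ge n^{-1/2}$. Given the other entries of $\bm b$, the indicator in $E_1$ confines $b_i$ to an interval of length at most $2\sqrt n\,\tilde\eps\|\bm u\|$. With $t_i=\sum_{j\ne i}b_jw_j$,
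\[
\sup_z\exp\Big(\frac{\chi(t_i+w_iz)^2-z^2}2\Big)=\exp\Big(\frac{\chi t_i^2}{2(1-\chi w_i^2)}\Big)=:F_i.
\]
The index depends on $\hby$, so we sum over all indices:
\[
E_1\le\frac{2\sqrt n\,\tilde\eps\|\bm u\|}{p\sqrt{2\pi}}\sum_{i=1}^n\E[F_i\mid\bm u,\hby].
\]
Now average over $\hby$. Given $\bm u$ alone, $t_i\sim{\sf N}(0,1-w_i^2)$, so $\E[F_i\mid\bm u]=\sqrt{(1-\chi w_i^2)/(1-\chi)}\le\sqrt d$. Finally $\|\bm u\|^2$ is chi-squared with $n$ degrees of freedom. By Cauchy--Schwarz and the AM--GM inequality,
\[
\E\|\bm u\|^{d-1}\le\prod_{j=0}^{d-2}(n+2j)^{1/2}\le(n+d)^{(d-1)/2}.\qedhere
\]
\end{proof}

Let $\mathcal C$ be the open spherical cap $\{\angle(\bt,\bb)<\varphi\}$. Its area is at most $\upsilon_{d-1}\varphi^{d-1}$. Let $\mathcal E_R$ be the event that $\|\bm\xi(\bt)\|^2\ge Rd$ for all $\bt\in\mathcal C$. Let $W_\eps$ be the area of the set of $\bt\in\mathcal C$ satisfying both conditions of Lemma~\ref{lem:small}.

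Suppose $\mathcal E_R$ holds and $\bt_0\in\mathcal C$ is an $L$-stable fixed point. Then $\|T_g(\bt)-\bt\|\le(1+L+o(1))\|\bt-\bt_0\|$ as $\bt\to\bt_0$. Hence, along any fixed sequence $\eps\to0$,
\[
\liminf\eps^{-(d-1)}W_\eps\ge\upsilon_{d-1}(1+L)^{-(d-1)}.
\]
By Markov's inequality, Fatou's lemma, Fubini's theorem and Lemma~\ref{lem:small}, this inequality has probability at most
\begin{equation}\label{eq:count}
\frac{2n^{3/2}\sqrt d}p\,\upsilon_{d-2}\Big(\frac{(1+L)^2\varphi^2(n+d)}{2\pi\,{\rm e}^R}\Big)^{(d-1)/2}\le\Big(\frac{{\rm e}^{1-R}(1+\alpha)(1+L)^2\varphi^2}\alpha+o(1)\Big)^{d/2}.
\end{equation}
The event $\mathcal E_0$ always holds, so $R=0$ gives the first term in the maximum in the theorem.

For the second term we may assume $\alpha<1/64$ and $\varphi\le\sqrt\alpha$. Put $\bm S=\X^\T\X/n$. Standard Gaussian singular value bounds give $\|\bm S-\bm I\|\le2\sqrt\alpha+\alpha+o_P(1)$, which is whp at most $2.2\sqrt\alpha$. Also $\|\bm P^\perp_{\bb}\bm S\bb\|\stackrel p\to\sqrt\alpha$. Since $\bm P^\perp_{\bt}\bm S\bt=\bm P^\perp_{\bt}(\bm S-\bm I)\bt$, every $\bt\in\mathcal C$ satisfies
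\[
\|\bm P^\perp_{\bt}\bm S\bt-\bm P^\perp_{\bb}\bm S\bb\|\le2\varphi\|\bm S-\bm I\|.
\]
Therefore, uniformly on $\mathcal C$,
\[
\frac{\|\bm\xi(\bt)\|^2}d=\frac nd\cdot\frac{\|\bm P^\perp_{\bt}\bm S\bt\|^2}{\bt^\T\bm S\bt}\ge\frac{(1-4.4\sqrt\alpha)^2}{1+2.2\sqrt\alpha}-o_P(1)\ge1-11\sqrt\alpha-o_P(1).
\]
So $\mathcal E_R$ holds whp for $R=1-12\sqrt\alpha$. With this $R$, the bound \eqref{eq:count} vanishes whenever $(1+L)\varphi/\sqrt\alpha<{\rm e}^{-6\sqrt\alpha}/\sqrt{1+\alpha}$. The right side is at least $1-8\sqrt\alpha$.\qed

\section{Proof of Theorem~\ref{thm:attain}}\label{app:attain}

Write $g=g^w$. Take expectations with $u\sim{\sf N}(0,1)$ and $\E[\hy\mid u]=(1-2p)\sign(u)$. From $\E[|u|{\rm e}^{-u^2/(2w^2)}]=\sqrt{2/\pi}\,w^2/(1+w^2)$ we get
\[
\lambda:=\E[ug]=\frac{1+3w^2}{1+w^2},\qquad\E g'=-\frac{1-w^2}{1+w^2}.
\]
Thus $j:=\E g'/\lambda$ lies in $(-1,0)$, and $\lambda(1-j)=2$. Since $\E g^2\to1$ as $w\to0$, we can fix $w$ with $\sqrt{\E g^2}\le1+\eps/2$. Below, $\alpha$ is small, all bounds hold whp, and constants depend only on $(w,p)$.

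The matrix $\X\bm P^\perp_{\bb}$ is independent of $(\X\bb,\hby)$. Hence $\bb^\T U_g(\bb)\stackrel p\to\lambda$ and $\|\bm P^\perp_{\bb}U_g(\bb)\|\stackrel p\to\sqrt{\alpha\E g^2}$, which gives
\begin{equation}\label{eq:onestep}
\|T_g(\bb)-\bb\|\le\sqrt{\alpha\E g^2}/\lambda+o_P(1).
\end{equation}
In the same way, $\|N(\X^\T\hby)-\bb\|=O(\sqrt\alpha)$. The weights $g'(\bm x_i^\T\bb,\hy_i)$ are bounded and independent of $\X\bm P^\perp_{\bb}$. Bernstein's inequality on a $\frac14$-net of the sphere therefore gives
\[
\bm P^\perp_{\bb}U_g'(\bb)\bm P^\perp_{\bb}=\E[g']\,\bm P^\perp_{\bb}+O(\sqrt\alpha).
\]

Let $\mathcal B$ be the ball of radius $\alpha^{1/4}$ about $\bb$. Both $g'$ and $g''$ are bounded. So for $\bt\in\mathcal B$, the vector $|g'(\X N(\bt),\hby)-g'(\X\bb,\hby)|$ lies in the deterministic set $\{\bm t\in[0,C]^n:\|\bm t\|_n\le C\alpha^{1/4}\}$. Over this set, Lemma~\ref{lem:compare} and Cauchy--Schwarz give
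\[
\sup_{\bm t}\frac1n\|\diag(\bm t)^{1/2}\X\|^2\le\sup_{\bm t}\frac2n\sum_it_iG_i^2+2C\alpha+o_P(1)=O(\alpha^{1/4}).
\]
Hence $\|U_g'(N(\bt))-U_g'(\bb)\|=O(\alpha^{1/4})$ on $\mathcal B$. We also have $U_g(N(\bt))=\lambda\bb+O(\alpha^{1/4})$ there. By \eqref{eq:jac},
\[
T_g'(\bt)=j\,\bm P^\perp_{\bb}+O(\alpha^{1/4})\qquad\text{uniformly on }\mathcal B.
\]

For small $\alpha$, the map $T_g$ is thus a contraction on $\mathcal B$. It maps $\mathcal B$ into itself by \eqref{eq:onestep}, and $\mathcal B$ contains the initial model. So the iterates converge to a stable fixed point $\bt^\infty$. Put $\bm\delta=\bt^\infty-\bb$. Integrating the Jacobian along the segment and using $|\bb^\T\bm\delta|=\|\bm\delta\|^2/2$, we find
\[
(1-j)\bm\delta=T_g(\bb)-\bb+O(\alpha^{1/4})\|\bm\delta\|.
\]
With \eqref{eq:onestep} and $\lambda(1-j)=2$, this yields $\|\bm\delta\|\le(1+O(\alpha^{1/4}))\sqrt{\alpha\E g^2}/2$. The angle is $2\arcsin(\|\bm\delta\|/2)$, and the theorem follows.\qed

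\section{Proof of Proposition~\ref{pro:amp}}\label{app:amp}

Put $c_t=\sqrt\alpha\,\eta_t$ in \cite[Proposition I.1]{JDEM}.\footnote{The aggregator there presumes the normalization $\sigma_t=\alpha\eta_t$. For $t=1$ this is arranged by rescaling the first iterate, which does not change its direction.} That result states that the limiting error is $\pi^{-1}\operatorname{arccot}c_t\le1/(\pi c_t)$, with $c_1^2=\sqrt2B$. After averaging over $\hY$, its recursion reads
\[
c_{t+1}^2=\sqrt2B\,(1+c_t^2)\,\E\frac{{\rm e}^{-c_t^2G^2}}{1-(1-2p)^2(2\Phi(c_tG)-1)^2}.
\]
The denominator is at most one, and $\E{\rm e}^{-c_t^2G^2}=(1+2c_t^2)^{-1/2}$. Therefore
\[
c_{t+1}^2\ge\frac{\sqrt2B(1+c_t^2)}{\sqrt{1+2c_t^2}}\ge Bc_t.
\]
Induction gives $c_t\ge B^{1-2^{-t}}$.\qed

\section{Proof of Theorem~\ref{thm:probe}}\label{app:probe}

Let $M(\bt)=\frac1n\sum_iA(\bm x_i^\T\bt)$. It is convex, and whp its gradient is $L_0$-Lipschitz for a constant $L_0$. With the targets \eqref{eq:probe}, the learner's optimality condition is
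\[
\nabla M(\bt^{t+1})-\nabla M(\bt^t)=\Lambda\big(T_{g_r}(\bt^t)-\bt^{t+1}\big).
\]
Let $\bt_r$ be the fixed point from Proposition~\ref{pro:contract}, and define
\[
B_M(\bm a,\bm b)=M(\bm a)-M(\bm b)-\nabla M(\bm b)^\T(\bm a-\bm b),\qquad\mathcal V_r(\bt)=B_M(\bt_r,\bt)+\frac\Lambda2\|\bt-\bt_r\|^2.
\]
Take the inner product of the optimality condition with $\bt^{t+1}-\bt_r$. The left side becomes
\[
B_M(\bt_r,\bt^{t+1})+B_M(\bt^{t+1},\bt^t)-B_M(\bt_r,\bt^t).
\]
The right side is at most $\frac\Lambda2(\|T_{g_r}(\bt^t)-\bt_r\|^2-\|\bt^{t+1}-\bt_r\|^2)$. Since $0\le B_M(\bm a,\bm b)\le\frac{L_0}2\|\bm a-\bm b\|^2$, we obtain
\[
\mathcal V_r(\bt^{t+1})\le\mathcal V_r(\bt^t)-\frac\Lambda2(1-c^2)\|\bt^t-\bt_r\|^2\le\Big(1-\frac{\Lambda(1-c^2)}{\Lambda+L_0}\Big)\mathcal V_r(\bt^t)
\]
whenever $\|\bt^t-\bt_r\|\le\eps_0$.

Put $\eps'=\eps_0\sqrt{\Lambda/(\Lambda+L_0)}$. For fixed $r$, a trajectory that starts within $\eps'$ of $\bt_r$ stays within $\eps_0$ and converges geometrically. After a constant number $K$ of rounds it is within $\eps'/2$. For $r=\underline r$ the map $T_{g_r}$ is constant, so the same conclusion holds from $\bt^0=\bm0$ after enlarging $K$. Choose $m$, as in Appendix~\ref{app:gmm}, so that whp consecutive fixed points are within $\eps'/2$. Induction over the grid shows that $\bt^t\to\bt_{r_*}$ geometrically, and $\bmu^\T\bt_{r_*}\stackrel p\to\sqrt{r_*}$ as before.\qed

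\end{document}
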